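# Unknown Symmetries Cost $d^2$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariance under a known group can greatly reduce the number of samples needed to learn a distribution or a regression function. We determine, up to a logarithmic factor, the worst-case cost of knowing neither the group nor its action on $\mathbb R^d$. We construct a single estimator that competes with the minimax known-group estimator simultaneously for all closed subgroups of $O(d)$, finite or continuous. For integral probability metrics it attains three times the known-group risk plus $\eta$ with $\tilde O(d^2/\eta^2)$ additional samples. For regression the factor three becomes one. Conversely, there are problems that take $O(1/\eta^2)$ samples when the group is known and $\Omega(d^2/\eta^2)$ when it is not. The main ingredient is a counting theorem: in the Hausdorff metric, the space of all closed subgroups of $O(d)$ has $\varepsilon$-entropy $O(d^2\log(2d/\varepsilon))$. This is sharp up to a constant for $\varepsilon\lesssim 1/d$.

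## 1 Introduction

Group symmetry is a structural assumption whose statistical value is well understood. A finite group multiplies the effective sample size by its order, and a continuous group lowers the effective dimension. Gains of this kind have been proved for divergence estimation, generative adversarial networks (GANs) and kernel regression [8, 9, 22, 23]. These guarantees, however, assume that the learner is given the group together with its action. In practice both are often learned from the data [3, 25]. The learner then faces a very large family of candidates. The closed subgroups of $O(d)$ include every permutation group on $d$ letters, infinitely many conjugacy classes of tori and finite groups, and all of their rotated copies. To our knowledge, the number of samples that this search requires, as a function of $d$, has been an open question.

We show in this work that the answer is $d^2$, up to a logarithm. Suppose that $n$ samples suffice to learn a $G$-invariant distribution to accuracy $\eta$ when $G$ is known. Then
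$$
n+O\!\left(\frac{d^2}{\eta^2}\log\frac{2dR}{\eta}\right)
$$
samples suffice for accuracy $4\eta$ when nothing is known about $G$. Here $R$ is a Lipschitz constant of the problem, and the implied constant is absolute. The same estimator tolerates approximate invariance.

The term $d^2/\eta^2$ is necessary even when $G$ is known up to a change of orthonormal basis. In the worst case, therefore, knowing nothing about the group costs only a logarithmic factor more than not knowing the coordinates. The reason is geometric. At fine scales, the metric entropy of the space of *all* closed subgroups has the same order as that of a single conjugacy class.

Section 2 reviews earlier work, and Section 3 defines the known-group benchmark. Section 4 states the entropy theorem and proves the upper and lower bounds for learning. Section 5 proves the entropy theorem, with one counting lemma deferred to Appendix A. Section 6 discusses what remains open.

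## 2 Related Work

For a known group, Birrell et al. [4] showed that invariant distributions can be compared using invariant discriminators, and that a Haar-random transformation makes any source invariant. Chen et al. [8, 9] and Tahmasebi and Jegelka [22, 23] quantified the resulting gains in sample complexity.

The closest work on unknown groups is that of Christie and Aston [10]. They select a subgroup from a Hausdorff-metric cover and recover the known-symmetry rate of nonparametric regression, with the ambient group held fixed. We also select from such a cover. Our contribution is to determine how large the cover must be, which yields non-asymptotic bounds with the correct dependence on the dimension. Soleymani et al. [20] give efficient algorithms for discovering a subgroup of a known finite group, and Tahmasebi and Weber [24] study symmetry discovery in system identification.

Several of our tools are classical. The selection rule is the minimum-distance method of Yatracos [26, 13]; see [2] for losses other than total variation. The hard instances in our lower bound are built from the quadratic forms that Li, Zhang and Arora [17] used against rotation-equivariant algorithms. The entropy theorem is a continuous counterpart of Pyber's theorem [19] that the symmetric group on $d$ letters has $2^{O(d^2)}$ subgroups. Its proof uses the reduction to primitive groups and their generalized Fitting subgroups, as in Collins's work on Jordan's theorem [11].

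## 3 Background and Motivation

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\|\cdot\|$ is the operator norm.

### 3.1 Integral probability metrics

Let $X$ be a measurable space and $\Gamma$ a family of measurable functions $X\to[-1,1]$, called discriminators. The associated integral probability metric (IPM) is
$$
W^\Gamma(Q,P)=\sup_{\gamma\in\Gamma}\big|E_Q[\gamma]-E_P[\gamma]\big| .
$$
We take $\Gamma$ to be countable, to avoid questions of measurability. In all our examples this can be arranged without changing $W^\Gamma$. Estimators may be randomized.

**Lemma 3.1.** *Let $P_1,\dots,P_M$ be probability measures on $X$. From $k$ independent samples of any $Q$ one can choose an index $\hat\jmath$ such that*
$$
E\,W^\Gamma(P_{\hat\jmath},Q)\le 3\min_j W^\Gamma(P_j,Q)+C\sqrt{\log(2M)/k}.
$$

*Proof.* For each pair $i,j$ fix $\gamma_{ij}\in\Gamma$ that attains $W^\Gamma(P_i,P_j)$ to within $1/k$. Let $\Gamma_0$ be the set of these functions and $Q_k$ the empirical measure. Choose $\hat\jmath$ to minimize $\Delta_j=W^{\Gamma_0}(P_j,Q_k)$. For every $j$,
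$$
W^\Gamma(P_{\hat\jmath},P_j)\le\Delta_{\hat\jmath}+\Delta_j+\tfrac1k\le 2W^\Gamma(P_j,Q)+2W^{\Gamma_0}(Q,Q_k)+\tfrac1k .
$$
Hoeffding's lemma gives $E\,W^{\Gamma_0}(Q,Q_k)\le\sqrt{2\log(2M^2)/k}$. The triangle inequality completes the proof. ∎

### 3.2 Groups and symmetrization operators

**The space of subgroups.** Let $K$ be a closed subgroup of $U(d)$ acting measurably on $X$. The main case is $K=O(d)$ acting on $\mathbb R^d$. We write $\mathrm{Sub}(K)$ for the set of closed subgroups of $K$, and $\rho$ for the Hausdorff distance between compact sets of matrices. For a family $\mathcal S$ of groups, $\mathcal N(\mathcal S,\varepsilon)$ is the least size of an $\varepsilon$-net consisting of members of $\mathcal S$. If $\mathcal S$ is covered by $M$ balls of radius $\varepsilon$ with arbitrary centers, then $\mathcal N(\mathcal S,2\varepsilon)\le M$.

**Symmetrization.** Let $\mu_G$ be the Haar probability measure of a compact group $G$. As in [4], we symmetrize functions and distributions by
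$$
S_G[\gamma](x)=\int\gamma(gx)\,\mu_G(dg),\qquad E_{S^G[Q]}[\gamma]=E_Q\big[S_G[\gamma]\big].
$$
If $x\sim Q$ and $g\sim\mu_G$ are independent, then $gx$ has the $G$-invariant law $S^G[Q]$. Moreover $S^G[Q]=Q$ exactly when $Q$ is $G$-invariant.

### 3.3 The known-group benchmark

**Definition 3.2.** Let $R\ge1$. A set $\mathcal Q$ of probability measures on $X$ is *$R$-regular* if every $Q\in\mathcal Q$ satisfies

1. $S^G[Q]\in\mathcal Q$ for all $G\in\mathrm{Sub}(K)$;
2. $W^\Gamma(g_*Q,h_*Q)\le R\|g-h\|$ for all $g,h\in K$.

Let $\mathcal Q_G$ denote the $G$-invariant members of $\mathcal Q$. The minimax risk of a learner who knows $G$ and sees $n$ samples is
$$
\mathcal R_n(G)=\inf_{\hat Q}\ \sup_{Q\in\mathcal Q_G}E\,W^\Gamma(\hat Q,Q).
$$
An optimal estimator may depend on $G$ in an arbitrary way. The next lemma shows that its risk is nevertheless Lipschitz in $G$.

**Lemma 3.3.** *(a) Let $G,H$ be compact matrix groups whose elements have norm at most $B$. Let $\varphi$ be a real $L$-Lipschitz function on a matrix group containing both. Then*
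$$
\Big|\int\varphi\,d\mu_G-\int\varphi\,d\mu_H\Big|\le2BL\,\rho(G,H).
$$
*(b) If $\mathcal Q$ is $R$-regular, $Q\in\mathcal Q$ and $G,H\in\mathrm{Sub}(K)$, then*
$$
W^\Gamma\big(S^G[Q],S^H[Q]\big)\le2R\,\rho(G,H),\qquad|\mathcal R_n(G)-\mathcal R_n(H)|\le2R\,\rho(G,H).
$$

*Proof.* (a) Fix $h\in H$ and choose $g'\in G$ with $\|h-g'\|\le\rho(G,H)$. Then $\int\varphi(gh)\,\mu_G(dg)$ is within $BL\rho(G,H)$ of $\int\varphi(gg')\,\mu_G(dg)=\int\varphi\,d\mu_G$. Integrating over $h$ shows that $\iint\varphi(gh)\,\mu_G(dg)\mu_H(dh)$ is within $BL\rho(G,H)$ of $\int\varphi\,d\mu_G$. Fixing $g$ instead shows that it is within the same distance of $\int\varphi\,d\mu_H$.

(b) For the first inequality, apply (a) to $\varphi(g)=E_Q[\gamma(gx)]$ with $B=1$. For the second, take any estimator designed for $G$, and let $x_1,\dots,x_n$ be drawn from some $Q\in\mathcal Q_H$. Run the estimator on $g_1x_1,\dots,g_nx_n$, where the $g_i\sim\mu_G$ are independent. These points are i.i.d. from $S^G[Q]\in\mathcal Q_G$, which is within $2R\rho(G,H)$ of $S^H[Q]=Q$. Hence $\mathcal R_n(H)\le\mathcal R_n(G)+2R\rho(G,H)$. Exchanging $G$ and $H$ gives the claim. ∎

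## 4 Theory

We first state the counting result. We then apply it to distribution learning, extend the conclusion to two other settings, and prove the lower bound.

### 4.1 Subgroup entropy theorem

**Theorem 4.1.** *For every $d\ge1$, every $\varepsilon\in(0,1]$ and every closed subgroup $K$ of $U(d)$,*
$$
\log\mathcal N(\mathrm{Sub}(K),\varepsilon)\le Cd^2\log(2d/\varepsilon).
$$
*Conversely, $\log\mathcal N(\mathrm{Sub}(O(d)),\varepsilon)\ge\lfloor d^2/4\rfloor\log(c/\varepsilon)$. In particular, the entropy of $\mathrm{Sub}(O(d))$ is $\Theta(d^2\log(1/\varepsilon))$ whenever $d\ge2$ and $\varepsilon\le c/d$.*

The proof is given in Section 5. Describing a group by a list of generators would be too expensive. Even a finite group may need $d$ generators with $d^2$ entries each, and an arbitrarily small change in the generators can change the group completely.

### 4.2 Adaptive estimator theorem

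**Theorem 4.2.** *Let $\mathcal Q$ be $R$-regular and let $n,k\ge1$. There is an estimator $\hat Q$ using $n+k$ samples such that, for every $Q\in\mathcal Q$,*
$$
E\,W^\Gamma(\hat Q,Q)\le3\inf_{G\in\mathrm{Sub}(K)}\Big\{\mathcal R_n(G)+W^\Gamma\big(Q,S^G[Q]\big)\Big\}+Cd\sqrt{\frac{\log(2dRk)}{k}}.\tag{1}
$$
*In particular, if $\eta\in(0,1]$ and $k\ge Cd^2\eta^{-2}\log(2dR/\eta)$, then for every $G$ the risk of $\hat Q$ on $\mathcal Q_G$ is at most $3\mathcal R_n(G)+\eta$.*

*Proof.* Let $\mathcal H$ be a smallest $\varepsilon$-net of $\mathrm{Sub}(K)$ with $\varepsilon=1/(Rk)$. Theorem 4.1 gives $\log|\mathcal H|\le Cd^2\log(2dRk)$.

For each $H\in\mathcal H$ fix an estimator whose risk on $\mathcal Q_H$ is at most $\mathcal R_n(H)+1/k$. Transform the first $n$ samples by independent Haar-random elements of $H$, and run this estimator on the result. Call its output $P_H$. The transformed samples are i.i.d. from $S^H[Q]\in\mathcal Q_H$, so
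$$
E\,W^\Gamma(P_H,Q)\le\mathcal R_n(H)+\tfrac1k+W^\Gamma\big(S^H[Q],Q\big).
$$
Given $G$, choose $H\in\mathcal H$ with $\rho(G,H)\le\varepsilon$. By Lemma 3.3(b), the right side is at most $\mathcal R_n(G)+W^\Gamma(S^G[Q],Q)+5/k$.

The last $k$ samples are independent of the candidates $(P_H)_{H\in\mathcal H}$. Use them to select $\hat Q$ as in Lemma 3.1. Applying that lemma conditionally on the candidates gives (1). ∎

**Examples satisfying the regularity condition of Theorem 4.2**

1. *Wasserstein metric.* Let $\mathcal Q$ be all distributions on the unit ball of $\mathbb R^d$, and let $\Gamma$ be the 1-Lipschitz functions vanishing at the origin. Then $R=1$.
2. *Bounded Lipschitz discriminators.* Let $\mathcal Q=\{Q:E_Q|x|\le R\}$ on $\mathbb R^d$, and let $\Gamma$ be any class of 1-Lipschitz functions bounded by one. This covers the Dudley metric and the maximum mean discrepancy of the kernel $e^{-|x-y|^2/2}$.
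3. *Total variation.* Let $\mathcal Q$ be the distributions on the unit sphere whose density with respect to the uniform probability measure is $R$-Lipschitz, and let $\Gamma$ be the indicator functions.
4. *Manifolds.* Let $X$ be a closed connected Riemannian manifold of diameter at most one, with the Wasserstein metric. Its isometry group $K$ is a compact Lie group acting smoothly, so it embeds in some $U(d)$ and the set of all distributions is $R$-regular for some $R$.

**Remark 4.3.** To use (1) one only needs a bound on $\mathcal R_n(G)$ for the true group. The Wasserstein bounds of [8, 23], including the gain from the order of a finite group, therefore carry over to unknown groups in these settings. If such a bound decays like $n^{-\alpha}$ with $\alpha<1/2$, then $k=o(n)$ additional samples make the last term of (1) negligible.

#### 4.2.1 Extension to regression

Let $\nu$ be a $K$-invariant probability measure on $X$, and write $\|\cdot\|_2$ for the norm of $L^2(\nu)$. Call a class $\mathcal F$ of measurable functions $X\to[-1,1]$ *$R$-regular* if it is closed under every $S_G$ and
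$$
\|f\circ g-f\circ h\|_2\le R\|g-h\|\qquad\text{for all }f\in\mathcal F,\ g,h\in K.
$$
The data are i.i.d. pairs $(x,y)$ with $x\sim\nu$, $y\in[-1,1]$ and $E[y\mid x]=f(x)$. Let $\mathcal R^{\rm reg}_n(G)$ be the minimax value of $E\|\hat f-f\|_2^2$ over all such laws for which $f\in\mathcal F$ is $G$-invariant.

**Theorem 4.4.** *If $\mathcal F$ is $R$-regular, there is an estimator $\hat f$ using $n+k$ samples such that, for every $G\in\mathrm{Sub}(K)$ and every $G$-invariant $f\in\mathcal F$,*
$$
E\|\hat f-f\|_2^2\le\mathcal R_n^{\rm reg}(G)+\frac{Cd^2\log(2dRk)}{k}.
$$

*Proof.* We may clip all estimators to $[-1,1]$. Moving the target by $\delta$ in $L^2$ then changes the squared error by at most $4\delta$.

If $h\sim\mu_H$ is independent of $(x,y)$, then $hx\sim\nu$, and the pair $(hx,y)$ has regression function $S_H[f]$. Applying Lemma 3.3(a) to $\varphi(g)=\langle f\circ g,\psi\rangle$, for unit vectors $\psi\in L^2(\nu)$, gives $\|S_G[f]-S_H[f]\|_2\le2R\rho(G,H)$ for all $f\in\mathcal F$. The argument of Lemma 3.3(b) now yields $|\mathcal R^{\rm reg}_n(G)-\mathcal R^{\rm reg}_n(H)|\le8R\rho(G,H)$.

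Construct candidates $f_H$, $H\in\mathcal H$, as in the proof of Theorem 4.2. The net point nearest to $G$ satisfies $E\|f_H-f\|_2^2\le\mathcal R^{\rm reg}_n(G)+17/k$. Finally, we aggregate on the last $k$ samples by mirror averaging [14]. Given $M$ fixed functions and responses, all bounded by one, this procedure has expected squared error at most that of the best function plus $C\log(M)/k$. ∎

#### 4.2.2 Extension to non-orthogonal symmetries

The inner product preserved by the group may itself be unknown. Let $\mathcal S_B$ be the family of compact subgroups of $GL(d,\mathbb R)$ whose elements have norm at most $B$, and let $Q_n$ be the empirical measure of the first $n$ samples. The next result competes with data augmentation by the best group in hindsight.

**Theorem 4.5.** *Let $X=\mathbb R^d$, let every $\gamma\in\Gamma$ be 1-Lipschitz, and let $B,R\ge1$. There is an estimator using $n+k$ samples such that, whenever $E_Q|x|\le R$,*
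$$
E\,W^\Gamma(\hat Q,Q)\le3\,E\inf_{G\in\mathcal S_B}W^\Gamma\big(S^G[Q_n],Q\big)+Cd\sqrt{\frac{\log(2dBRk)}{k}}.
$$

*Proof.* For $G\in\mathcal S_B$ put $D=(\int g^\top g\,d\mu_G)^{1/2}$. The eigenvalues of $D$ lie in $[1/B,B]$, and $G_0=DGD^{-1}$ is contained in $O(d)$. The map $(D,G_0)\mapsto D^{-1}G_0D$ is $2B^3$-Lipschitz in each argument. Theorem 4.1 and a volume bound for $D$ therefore give $\log\mathcal N(\mathcal S_B,\varepsilon)\le Cd^2\log(2dB/\varepsilon)$.

By Lemma 3.3(a),
$$
W^\Gamma\big(S^G[Q_n],S^H[Q_n]\big)\le2B\rho(G,H)\,E_{Q_n}|x| .
$$
Apply Lemma 3.1 to the candidates $S^H[Q_n]$, with $H$ ranging over a net of radius $1/(BRk)$. ∎

### 4.3 Lower bound theorem

Let $d$ be even, let $X$ be the sphere of radius $\sqrt d$ in $\mathbb R^d$ with uniform probability measure $\nu$, and let $K=O(d)$. Take both $\Gamma$ and $\mathcal F$ to be the 1-Lipschitz functions bounded by one. Take $\mathcal Q$ to be the distributions with $\nu$-density at most $2$. Both $\mathcal Q$ and $\mathcal F$ are $\sqrt d$-regular. Let $\mathcal C$ be the conjugacy class of $O(d/2)\times O(d/2)$.

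**Theorem 4.6.** *For all sufficiently large even $d$ and all $n\ge1$, the following hold.*

*(a) Every $G\in\mathcal C$ satisfies $\mathcal R_n(G)\le Cn^{-1/2}$ and $\mathcal R^{\rm reg}_n(G)\le Cn^{-1/2}$.*

*(b) For every estimator $\hat Q$ using $n$ samples, there are $G\in\mathcal C$ and $Q\in\mathcal Q_G$ with*
$$
E\,W^\Gamma(\hat Q,Q)\ge c\min\{1,d/\sqrt n\}.
$$
*Likewise, every $\hat f$ has $E\|\hat f-f\|_2^2\ge c\min\{1,d^2/n\}$ for some $G\in\mathcal C$ and some law with $G$-invariant regression function $f\in\mathcal F$.*

*Proof.* Each group in $\mathcal C$ is the centralizer $G_\sigma$ of a symmetric orthogonal matrix $\sigma$ of trace zero. Put $q_\sigma(x)=x^\top\sigma x/\sqrt d$. This function is $G_\sigma$-invariant and 2-Lipschitz on $X$.

For a standard Gaussian vector $z$ and a traceless symmetric matrix $A$,
$$
E(z^\top Az)^2=2\operatorname{tr}A^2,\qquad E(z^\top Az)^4=12(\operatorname{tr}A^2)^2+48\operatorname{tr}A^4 .
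$$
Since $|z|$ and $z/|z|$ are independent, it follows that
$$
\|q_\sigma-q_\tau\|_2^2=\frac{2\|\sigma-\tau\|_F^2}{d+2},\qquad E_\nu[q_\sigma^4]\le60.\tag{2}
$$

(a) Write $x=\sqrt d\,(u\cos\theta+v\sin\theta)$, where $u,v$ are unit vectors in the $+1$ and $-1$ eigenspaces of $\sigma$ and $\theta\in[0,\pi/2]$. Set $s(x)=\sqrt d\,(\theta-\pi/4)$. Every invariant 1-Lipschitz function is a 1-Lipschitz function of $s$. Since $q_\sigma=\sqrt d\cos2\theta$, we have $|s|\le|q_\sigma|$, and so $E_\nu[s^4]\le60$.

For $Q\in\mathcal Q_{G}$ use the estimator $S^G[Q_n]$. As in [4], only invariant discriminators matter:
$$
W^\Gamma\big(S^G[Q_n],Q\big)=\sup_{\gamma\in\Gamma}\big|E_{Q_n}S_G[\gamma]-E_QS_G[\gamma]\big|\le\int|F_n(t)-F(t)|\,dt .
$$
Here $F$ and $F_n$ are the distribution functions of $s$ under $Q$ and $Q_n$. The expectation of the right side is at most $n^{-1/2}\int\sqrt{F(1-F)}$. This is at most $Cn^{-1/2}$, because $E_Q[s^4]\le120$.

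For regression, split $\{|s|\le n^{1/8}\}$ into cells of $s$-width at most $n^{-1/4}$, and let its complement be one more cell. This gives $J\le Cn^{3/8}$ cells. The cellwise mean of $f$ has squared error at most $n^{-1/2}+\nu(|s|>n^{1/8})\le61n^{-1/2}$. On each cell $I$ of positive measure, estimate that mean by $\sum_iy_i1_I(x_i)/(n\nu(I))$. The total variance is at most $J/n$.

(b) Fix $\sigma$ and $\tau$, and let $U$ be Haar distributed on $SO(d)$. The function $U\mapsto\operatorname{tr}(\tau U\sigma U^\top)$ has mean zero and is $2\sqrt d$-Lipschitz in the Frobenius norm. An $L$-Lipschitz function on $SO(d)$ exceeds its mean by $t$ with probability at most $e^{-cdt^2/L^2}$ [18, Chapter 5]. Thus our function is at least $d/2$ with probability at most $e^{-c_1d^2}$, for an absolute constant $c_1>0$.

A maximal family $\mathcal T$ with $\operatorname{tr}(\sigma\tau)<d/2$ for distinct members therefore has $\log|\mathcal T|\ge c_1d^2$. Distinct members satisfy $\|\sigma-\tau\|_F^2\ge d$, so $\|q_\sigma-q_\tau\|_2\ge1$ by (2).

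Let $f_\sigma$ be $q_\sigma/8$ clipped to $[-1,1]$. It is invariant and $1/4$-Lipschitz. It has mean zero, because exchanging the two eigenspaces changes its sign. Since $(|q|-8)_+\le q^2/32$, (2) gives $\|q_\sigma-8f_\sigma\|_2\le1/4$. Hence $\|f_\sigma-f_\tau\|_2\ge1/16$ for distinct $\sigma,\tau\in\mathcal T$.

Set $\delta^2=\min\{1,c_1d^2/(4n)\}$ and $Q_\sigma=(1+\delta f_\sigma)\nu\in\mathcal Q_{G_\sigma}$. Testing with the discriminator $(f_\sigma-f_\tau)/2$ gives $W^\Gamma(Q_\sigma,Q_\tau)\ge\delta/512$. Also $\mathrm{KL}(Q_\sigma\|\nu)\le\chi^2(Q_\sigma\|\nu)\le\delta^2$. By Fano's inequality, any test for a uniformly random $\sigma\in\mathcal T$ errs with probability at least
$$
1-\frac{n\delta^2+\log2}{c_1d^2}\ge\frac12
$$
for large $d$. So every estimator has risk at least $\delta/2048$ on some $Q_\sigma$.

For regression, take $y\in\{\pm1\}$ with mean $\delta f_\sigma(x)$. The divergence from the law with fair labels is again at most $\delta^2$, and the regression functions are $\delta/16$-separated. The same argument applies. ∎

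For small $\eta$, this distribution-learning problem takes $O(\eta^{-2})$ samples when the group is known and $\Omega(d^2\eta^{-2})$ when it is not. Taking $n=k\ge d^2$ shows that the last term of (1) is optimal up to its logarithm. The same holds for Theorem 4.4 in the range $d^2\le n=k\le cd^4$.

## 5 Metric Entropy of the Space of Closed Subgroups

In this section we prove Theorem 4.1. We first place each finite group inside one of a few standard finite extensions of a torus. We then round its intersection with the torus, and use cohomology to count the groups that remain. Continuous groups reduce to this case.

We use the following published results, which rely on the classification of finite simple groups.

* **(F1)** Every finite subgroup of $GL(m,\mathbb C)$ has an abelian normal subgroup of index at most $e^{Cm\log2m}$. Collins [11] proves the bound $(m+1)!$ for $m\ge71$, and Jordan's theorem covers smaller $m$.
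* **(F2)** Every finite subgroup of $GL(d,\mathbb C)$ is generated by $\lfloor3d/2\rfloor$ elements (Kovács and Robinson [16]).
* **(F3)** There are at most two nonabelian simple groups of any given order [15]. For each such group $S$, the outer automorphism group and the Schur multiplier have order at most $C\log|S|$, by the tables in [12].

### 5.1 Reduction to wreath products

Call a subgroup of $U(m)$ *primitive* if it permutes no orthogonal decomposition of $\mathbb C^m$ into two or more nonzero subspaces. Such a group is irreducible. Let $Z_m$ be the center of $SU(m)$. The next lemma is proved in Appendix A.

**Lemma 5.1.** *The finite primitive groups $P$ with $Z_m\le P\le SU(m)$ form at most $e^{Cm^2}$ conjugacy classes in $U(m)$. Each satisfies $|P/Z_m|\le e^{Cm\log2m}$.*

**Lemma 5.2.** *There is a list of at most $e^{Cd^2}$ closed subgroups $M\le U(d)$ with the following properties.*

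1. *Every finite subgroup of $U(d)$ is conjugate to a subgroup of some $M$.*
2. *Each $M$ permutes an orthogonal decomposition of $\mathbb C^d$ into $r\le d$ blocks. It contains the torus $T\cong U(1)^r$ of unitary matrices that are scalar on every block, and $|M/T|\le e^{Cd\log2d}$.*

*Proof.* Fix a representative of each class in Lemma 5.1. The list consists of the block groups
$$
M=\prod_i\big(U(1)P_i\big)\wr\mathrm{Sym}(k_i),\qquad\sum_im_ik_i=d,
$$
where $P_i\le SU(m_i)$ is a representative. There are at most $4^d$ sequences $(m_i,k_i)$. For each there are at most $\exp(C\sum_im_i^2)\le e^{Cd^2}$ choices of the $P_i$. Property 2 follows from $|M/T|=\prod_i|P_i/Z_{m_i}|^{k_i}k_i!$.

Let $G$ be finite, and choose an orthogonal decomposition permuted by $G$ with as many blocks as possible. The stabilizer $G_W$ of a block $W$ acts primitively on $W$. Otherwise, translating a finer decomposition of $W$ by $G$ would produce more blocks. Hence $P=(U(1)\,G_W|_W)\cap SU(W)$ is a group as in Lemma 5.1, and $G_W|_W\subset U(1)P$.

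In each orbit of blocks choose one block $W$, with an orthonormal basis in which $P$ is the fixed representative. For every block $W'$ in that orbit choose $t_{W'}\in G$ with $t_{W'}W=W'$, and transport the basis by $t_{W'}$. If $g\in G$ maps $W'$ to $W''$, then its matrix between these blocks is that of $t_{W''}^{-1}gt_{W'}|_W\in U(1)P$. In this basis $G$ lies in a group on the list. ∎

### 5.2 Subgroups and cohomology of tori

The next lemma is a quantitative form of Kronecker's theorem, proved by the positive-kernel method of Bohr and Jessen [5]. On $T=U(1)^r$ the operator norm is the maximum norm.

**Lemma 5.3.** *Let $r\le d$ and $\varepsilon\in(0,1]$. To each closed subgroup $A\le T$ one can assign a closed subgroup $A'$, with $A\le A'\le T$, such that:*

1. *$\rho(A,A')\le\varepsilon$;*
2. *every permutation of coordinates that preserves $A$ also preserves $A'$;*
3. *$A'$ takes at most $\exp(Cd^2\log(2d/\varepsilon))$ values as $A$ varies.*

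*Proof.* Put $L=\lceil(8d/\varepsilon^2)^2\rceil$, and write $z^\xi=\prod_jz_j^{\xi_j}$ for $\xi\in\mathbb Z^r$. Define
$$
\Xi=\{\xi\in\mathbb Z^r:\|\xi\|_\infty\le L,\ a^\xi=1\text{ for all }a\in A\},\qquad A'=\{z\in T:z^\xi=1\text{ for all }\xi\in\Xi\}.
$$
Property 2 is immediate.

For property 1, consider
$$
\psi(z)=\prod_{j=1}^r\Big|\frac{1+z_j}2\Big|^{2L}=\sum_{\|\xi\|_\infty\le L}c_\xi z^\xi .
$$
All coefficients are nonnegative, and $c_0=\big(4^{-L}\binom{2L}L\big)^r\ge(2L+1)^{-d}$. Averaging over $A$ removes every character outside $\Xi$. Thus for $b\in A'$,
$$
\int_A\psi(ba^{-1})\,\mu_A(da)=\sum_{\xi\in\Xi}c_\xi\ge(2L+1)^{-d}.
$$
Suppose that $\|b-a\|>\varepsilon$ for all $a\in A$. Since $|(1+z_j)/2|^2=1-|1-z_j|^2/4$, the integrand is then at most
$$
e^{-L\varepsilon^2/4}\le e^{-2d\sqrt L}<(2L+1)^{-d},
$$
which is a contradiction.

For property 3, note that $A'$ is determined by the lattice $\Lambda$ generated by $\Xi$. Choose linearly independent $v_1,\dots,v_s\in\Xi$, where $s$ is the rank of $\Lambda$. For each $j$, choose $b_j=\sum_{i\le j}t_{ji}v_i\in\Lambda$ with $t_{jj}>0$ minimal and all $t_{ji}\in[0,1]$. These vectors form a basis of $\Lambda$, and $\|b_j\|_\infty\le dL$. Padding with zero vectors, we find at most $(2dL+1)^{d^2}$ possibilities for $\Lambda$. ∎

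**Lemma 5.4.** *Let a finite group $F$ act by continuous automorphisms on a closed subgroup $B$ of a torus of dimension at most $d$. Then $|H^1(F,B)|\le|F|^d$.*

*Proof.* Suppose first that $F$ is cyclic of prime order $p$. Then $H^1(F,B)$ is killed by $p$ and is a quotient of the kernel $B_1$ of the norm map. The group $B_1$ is closed, so its Pontryagin dual is generated by $d$ elements. Hence $|H^1(F,B)|\le|B_1/pB_1|\le p^d$.

If $F$ is a nontrivial $p$-group, choose a normal subgroup $N$ of order $p$. The inflation–restriction sequence gives
$$
|H^1(F,B)|\le|H^1(F/N,B^N)|\cdot|H^1(N,B)| .
$$
Since $B^N$ is closed, the claim follows by induction.

For general $F$, the group $H^1(F,B)$ is killed by $|F|$, and its $p$-primary part restricts injectively to a Sylow $p$-subgroup [7, III.10]. Multiplying over the primes completes the proof. ∎

### 5.3 Finite subgroups

**Proposition 5.5.** *For each $\varepsilon\in(0,1]$ there is a list of at most $\exp(Cd^2\log(2d/\varepsilon))$ closed subgroups of $U(d)$ such that every finite subgroup of $U(d)$ is within $\varepsilon$ of a conjugate of one of them.*

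*Proof.* After conjugation, a finite group $G$ lies in some $M$ from Lemma 5.2. Put $A=G\cap T$ and $F=GT/T$. The group $G$ acts on $T$ by permuting coordinates, and it preserves $A$. It therefore normalizes the group $A'$ of Lemma 5.3. Thus $G'=GA'$ is a closed subgroup, and
$$
\rho(G,G')\le\varepsilon,\qquad G'\cap T=A',\qquad G'T/T=F .
$$

We count the possible groups $G'$ up to conjugacy.

* There are at most $e^{Cd^2}$ choices of $M$.
* By (F2), $F$ is generated by $\lfloor3d/2\rfloor$ elements. Given $M$, there are at most $|M/T|^{3d/2}\le e^{Cd^2\log2d}$ choices of $F$.
* By Lemma 5.3, there are at most $\exp(Cd^2\log(2d/\varepsilon))$ choices of $A'$.

Fix these three objects, and let $\tilde F$ be the preimage of $F$ in $M$. Then $A'$ is normal in $\tilde F$, and $G'/A'$ is a complement to the torus $T/A'$ in $\tilde F/A'$. Up to conjugation by $T$, such complements are in bijection with $H^1(F,T/A')$ [7, IV.2]. By Lemma 5.4 there are at most $|F|^d\le e^{Cd^2\log2d}$ classes. Multiplying the four bounds proves the proposition. ∎

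### 5.4 Proof of Theorem 4.1

Let $G\le U(d)$ be closed, with identity component $G^0$. Let $T_0$ be a maximal torus of $G^0$, let $N=N_G(T_0)$, and let $S=[G^0,G^0]$. The group $S$ is compact, connected and semisimple, and $G^0=ST_0$. Maximal tori of $G^0$ are conjugate, so $G=G^0N$. Therefore
$$
G=SN .
$$

*The factor $N$ is a limit of finite groups.* The following argument is standard; compare [6]. The group $\Phi=N/T_0$ is finite, say of order $q$. The class of $N$ in $H^2(\Phi,T_0)$ is killed by $q$. Multiplication by $q$ is surjective on $T_0$, so this class comes from $H^2(\Phi,T_0[q])$, where $T_0[q]$ is the $q$-torsion subgroup. Hence $N=N_1T_0$ for a finite subgroup $N_1$. The finite groups $N_1T_0[j]$ converge to $N$ as $j\to\infty$. In particular, $N$ is within $2\varepsilon$ of a conjugate of a group listed in Proposition 5.5.

*The factor $S$ has few conjugacy classes.* Up to conjugacy, $S$ is determined by its Lie algebra and the isomorphism class of its representation on $\mathbb C^d$. The rank is at most $d$, and there are at most $C^d$ Dynkin diagrams with at most $d$ nodes. The representation is specified by at most $d$ highest weights. Each Dynkin label lies in $\{0,\dots,d-1\}$, since a label $\ell$ gives an irreducible $\mathfrak{sl}_2$-submodule of dimension $\ell+1$. There are thus at most $e^{Cd^2\log2d}$ classes.

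*Conjugation.* By a volume argument, $U(d)$ has an $\varepsilon$-net of size at most $(3/\varepsilon)^{2d^2}$. For unitary $u,v$ and compact subsets $Y,Y_i,Y_i'$ of $U(d)$,
$$
\rho(uYu^{-1},vYv^{-1})\le2\|u-v\|,\qquad\rho(Y_1Y_2,Y_1'Y_2')\le\rho(Y_1,Y_1')+\rho(Y_2,Y_2').
$$
Approximate $S$ and $N$ separately, taking both conjugating matrices from the net. Every closed subgroup is then within $6\varepsilon$ of one of $\exp(Cd^2\log(2d/\varepsilon))$ compact sets. Rescaling $\varepsilon$ and passing to a net inside $\mathrm{Sub}(K)$ gives the upper bound.

For the lower bound, let $d\ge2$ and consider the groups $\{I,2\Pi-I\}$, where $\Pi$ is an orthogonal projection of rank $\lfloor d/2\rfloor$. The distance between two of them is $2\|\Pi-\Pi'\|$. In the operator norm this Grassmannian has $\varepsilon$-covering number at least $(c/\varepsilon)^{\lfloor d^2/4\rfloor}$ [21], which proves the claim. ∎

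## 6 Discussion

Theorems 4.2 and 4.6 determine the worst-case statistical cost of an unknown orthogonal symmetry up to a logarithmic factor. They leave three questions open.

1. We do not know whether the logarithm in (1), or the factor three, can be reduced.
2. Our lower bound uses $R=\sqrt d$, which is the natural scale for data with unit-variance coordinates. For bounded $R$, such as the Wasserstein metric on the unit ball, the upper bound holds but we have not shown that $d^2$ samples are necessary.
3. Our estimators search a net of exponential size, and we make no claim about running time.

## Appendix A. Proof of Lemma 5.1

The case $m=1$ is trivial, so let $m\ge2$ and write $Z=Z_m$. We use standard facts about the generalized Fitting subgroup and universal central extensions [1, §§31, 33].

**Elementary counts.** A group of order $t$ is generated by at most $\log_2t$ elements. It therefore has at most $t^{\log_2t}$ subgroups, and at most that many automorphisms.

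A group of order $p^a$ has a power–commutator presentation with at most $a^2$ relations, each with at most $p^a$ possible right-hand sides. Hence there are at most $t^{(\log_2t)^2}$ nilpotent groups of order $t$.

The class of a central extension by $Z$ is determined by the values of the relators on lifts of the generators. Restricting to Sylow subgroups, we obtain
$$
|H^2(\Phi,Z)|\le m^{(\log_2|\Phi|)^2}\tag{3}
$$
for every finite group $\Phi$ acting trivially on $Z$.

**Normal subgroups.** The isotypic components of a normal subgroup of $P$ are orthogonal and are permuted by $P$. By primitivity there is only one. In particular, every abelian normal subgroup of $P$ is scalar and so lies in $Z$. Now (F1) gives $|P/Z|\le e^{Cm\log2m}$, which is the second assertion.

**The Fitting subgroup.** Let $F$ be the Fitting subgroup of $P$. Its center is $Z$. Suppose that $F$ has nilpotency class $\ell\ge3$, and let $\gamma_i(F)$ denote its lower central series. Then $\gamma_{\ell-1}(F)$ is abelian, since $2(\ell-1)>\ell$. It is also normal in $P$, and hence scalar. This forces $\gamma_\ell(F)=1$, a contradiction. Therefore $[F,F]\le Z$.

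Every $x\in F\setminus Z$ is thus conjugate to $\zeta x$ for some scalar $\zeta\ne1$, and so has trace zero. Consequently, representatives of distinct cosets of $Z$ in $F$ are orthogonal in the Frobenius inner product. It follows that $|F/Z|\le m^2$ and $|F|\le m^3$. There are at most $e^{C\log^3(2m)}$ isomorphism types of $F$, and $|\mathrm{Aut}(F)|\le e^{C\log^2(2m)}$.

**The layer.** Let $E$ be the product of the components $L_1,\dots,L_k$ of $P$, and put $S_i=L_i/Z(L_i)$. Then $Z(E)\le Z$ and $E/Z(E)=\prod_iS_i$. Since $E$ acts isotypically, each irreducible constituent is faithful. Such a constituent is a tensor product of faithful representations of the nonabelian groups $L_i$, so $2^k\le m$.

By (F3) and the bound on $|P|$, there are at most $e^{Cm\log^2(2m)}$ choices of $(S_1,\dots,S_k)$. Since $E$ is perfect, $\mathrm{Aut}(E)$ embeds in $\mathrm{Aut}(E/Z(E))$. Using (F3) again,
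$$
|\mathrm{Out}(E)|\le k!\prod_i|\mathrm{Out}(S_i)|\le e^{C\log^2(2m)} .
$$

**The generalized Fitting subgroup.** Put $Y=FE$, and recall that $F$ and $E$ commute. Let $\hat E$ be the product of the universal covers of the $S_i$. Then
$$
Y\cong(F\times\hat E)\big/\{(\phi(z)^{-1},z):z\in Z(\hat E)\}
$$
for a homomorphism $\phi$ from $Z(\hat E)$ to the cyclic group $Z$. By (F3) there are at most $|Z(\hat E)|\le e^{C\log^2(2m)}$ such homomorphisms. Altogether, $Y$ has at most $e^{Cm\log^2(2m)}$ isomorphism types.

Both $F$ and $E$ are characteristic in $Y$. Thus $\mathrm{Aut}(Y)$ embeds in $\mathrm{Aut}(F)\times\mathrm{Aut}(E)$, and the image of $\mathrm{Inn}(Y)$ contains $1\times\mathrm{Inn}(E)$. Hence
$$
|\mathrm{Out}(Y)|\le|\mathrm{Aut}(F)|\cdot|\mathrm{Out}(E)|\le e^{C\log^2(2m)} .
$$

**Recovering $P$.** The generalized Fitting subgroup contains its own centralizer, so $C_P(Y)=Z(Y)=Z$. Therefore $\Phi=P/Y$ embeds in $\mathrm{Out}(Y)$. Given $Y$, there are at most $e^{C\log^4(2m)}$ choices of the subgroup $\Phi$. The extensions of $\Phi$ by $Y$ with this outer action form at most $|H^2(\Phi,Z)|$ equivalence classes [7, IV.6]. By (3) this number is at most $e^{C\log^5(2m)}$.

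Thus $P$ has at most $e^{Cm\log^2(2m)}$ isomorphism types. Each type has at most $|P|$ irreducible representations, and equivalent unitary representations are unitarily conjugate. The number of conjugacy classes is therefore at most $e^{Cm\log^2(2m)}$, which is at most $e^{Cm^2}$ after enlarging $C$. ∎
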